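# Finitely many points close the duality gap of the continuous open pit problem in steep deposits

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the three-dimensional open pit problem with capacity constraints, in the continuous model with a constant slope bound and continuously differentiable densities. A multiplier for the capacity makes an optimal pit stationary for the Lagrangian, but in general does not make it a maximizer. We prove that this gap is finite-dimensional in *steep* deposits, where no nonnegative grade has a gently dipping roof or a critical point. Every optimal pit is then the unique global maximizer of the Lagrangian among the profiles passing through $N$ of its points, with $N$ independent of the capacity. Under two nondegeneracy conditions, finitely many points also suffice for multi-period schedules and for deposits that are not steep. In both cases a feasible $\varepsilon$-optimal solution can be computed in time polynomial in $1/\varepsilon$, with an exponent that depends on the instance.

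**Keywords** Final open pit · Mine scheduling · Duality gap · Global optimality conditions · Optimal transport

## 1 Introduction

Planning an open pit mine means deciding which part of a deposit to remove, and in what order, under a bound on the inclination of the walls. If nothing else is imposed, the best pit in a block model is found by the algorithm of Lerchs and Grossmann [10], or by a maximum flow computation as shown by Picard [14]. This is the Final Open Pit (FOP) problem. A limit on the total effort gives the Capacity Final Open Pit (CFOP) problem. A limit in each of several periods, with discounted profits, gives the Capacity Dynamic Open Pit (CDOP) problem.

Since [10], capacities have been handled by charging a price for effort and solving the resulting FOP problem. The pit obtained can jump as the price varies, and the method then misses a whole interval of capacities. This is the *gap problem*, reviewed by Meagher et al [11]. Prices do solve the linear relaxation; see Chicoisne et al [3]. For two-dimensional precedence orders, Kolliopoulos and Steiner [9] avoid the gap by dynamic programming, but their method does not apply to three-dimensional mines.

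We work in the continuous model of Alvarez et al [1], where a pit is the graph of a Lipschitz function. Ekeland and Queyranne [5] characterize the solutions of FOP by optimal transport. Griewank and Strogies [8] obtain duality under a convex-likeness assumption. Amaya, Hermosilla and Molina [2] derive first-order conditions for CFOP, which in three dimensions require the slope constraint to be inactive. They point out that the problem is not convex, and they leave active slopes, the dynamic problem and numerical solution open. Molina et al [13] take the control approach further. To our knowledge, no global multiplier rule valid inside a gap, and no algorithm polynomial in the inverse accuracy, has been available for these nonconvex problems in three dimensions.

Our purpose is to show that the price lacks only finitely many numbers. We assume a constant slope bound and $C^1$ densities. In a steep deposit, every solution of CFOP is the exact solution of an FOP problem in which the depth is prescribed at $N$ points (Theorem 1). The slope constraint may be active anywhere, and no regularity or second-order condition is assumed of the pit. Theorem 2 treats CDOP and general deposits. It assumes that no line of maximal slope stays at a marginal grade, and that the roofs of marginal grades are crossed by smooth walls. The number of points does not depend on any accuracy, so the hypotheses of either theorem lead to an algorithm polynomial in $1/\varepsilon$ (Theorem 3).

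Reducing a variational problem to finitely many point values is an old idea, found in Morse's broken geodesics [12] and in the determining nodes of Foias and Temam [7]. Those reductions rely on an elliptic term, and the profit of a pit contains no derivatives. Here the slope constraint itself supplies the stiffness. The estimate expressing this is related to the strong convexity of Kantorovich functionals proved by Delalande and Mérigot [4], although our proof is different.

Section 2 states the problem, recalls the first-order theory and proves the two main estimates. Section 3 contains the optimality conditions, two examples and the algorithm. Section 4 describes what remains open.

## 2 The capacitated open pit problem

### 2.1 Statement of the problem

Points of space are written $(x,z)$, with $x\in\mathbb R^2$ and $z$ the depth. Let $\Omega\subset\mathbb R^2$ be open and bounded, and let $p_0:\mathbb R^2\to\mathbb R$ be the initial ground. We choose the vertical unit so that the maximal slope is $1$.

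A *profile* is a $1$-Lipschitz function on $\mathbb R^2$ that is at least $p_0$ and equals $p_0$ outside $\Omega$. The deepest profile and the mine are
$$\hat p(x)=\min_{y\notin\Omega}\{p_0(y)+|x-y|\},\qquad M=\{(x,z): x\in\overline\Omega,\ p_0(x)\le z\le \hat p(x)\}.$$
Given a gain density $g$ and an effort density $e$, we set
$$G(q)=\int_\Omega\int_{p_0(x)}^{q(x)}g\,dz\,dx,\qquad E(q)=\int_\Omega\int_{p_0(x)}^{q(x)}e\,dz\,dx .$$

A *plan* is a sequence of profiles $p_1\le\dots\le p_m$. We regard it as a function $p(k,x)=p_k(x)$ on $Y=\{1,\dots,m\}\times\overline\Omega$. Integration over $Y$ means summation in $k$ and integration over $\Omega$, and $\|\cdot\|$ is the corresponding $L^2$ norm. For discount factors $d_1>\dots>d_m>0$ and capacities $c_k>0$, the problem is
$$\begin{cases}\text{Maximize }\ \sum_{k=1}^m d_k\,\big(G(p_k)-G(p_{k-1})\big)\ \text{ over all plans } p\\ \text{subject to }\ E(p_k)-E(p_{k-1})\le c_k,\quad k=1,\dots,m.\end{cases}\tag{P}$$
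The objective equals $\sum_k a_kG(p_k)$, where $a_k=d_k-d_{k+1}>0$ and $d_{m+1}=0$. CFOP is the case $m=1$, $d_1=1$.

### 2.2 Standing assumptions

Throughout, $g,e\in C^1(\mathbb R^3)$, $e>0$, and $p_0$ is Lipschitz with a constant $\theta<1$. Plans form a convex set that is compact in the uniform norm, so (P) has a solution.

We call $\rho=g/e$ the *grade*. A *fall line* of a profile $q$ is a nontrivial segment $[y,x]$ with $q(x)-q(y)=|x-y|$. Its length is $|x-y|$. Since $\theta<1$, fall lines lie in $\overline\Omega$. A profile that agrees with $q$ at both ends of a fall line agrees with $q$ along it.

**Definition 1** A point of $M$ is a *roof point* if $\partial_z\rho\ge|\nabla_x\rho|$ there. The deposit is *steep* if $g<0$ at every roof point.

At a noncritical roof point, richer rock lies under a level surface of $\rho$ that dips no more than a pit wall. A steep deposit may have any level surface with poorer rock underneath, and it may widen with depth along steeply dipping contacts. Outcropping veins and pipes are the model cases.

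*Remark 1* A positive $C^1$ slope bound $\kappa(z)$ depending only on depth reduces to this setting through the variable $\int_0^z ds/\kappa(s)$. The roof condition becomes $\kappa\,\partial_z\rho\ge|\nabla_x\rho|$.

### 2.3 Basics on multipliers and transport

For $\lambda\in\mathbb R^m$ and a plan $p$, define
$$L(q)=\sum_k a_k\big(G(q_k)-\lambda_kE(q_k)\big),\qquad h(k,x)=a_k\,(g-\lambda_ke)(x,p_k(x)).$$
For another plan $q$ we always write
$$u=q-p,\qquad D=-\int_Y hu,\qquad \Delta=L(p)-L(q).$$
Since $g$ and $e$ are Lipschitz near $M$,
$$|\Delta-D|\le C\|u\|^2.\tag{1}$$
The pair $(p,\lambda)$ is *stationary* if $D\ge0$ for every plan $q$. The next two lemmas are applications of standard tools.

**Lemma 1** *If $p$ solves* (P)*, there are $\mu_k\ge0$, vanishing for the inactive capacities, such that $(p,\lambda)$ is stationary for $\lambda_k=(\mu_k-\mu_{k+1})/a_k$, where $\mu_{m+1}=0$. For CFOP, $0\le\lambda\le\max_M\rho^+$.*

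*Proof* The objective and the constraints have directional derivatives at $p$ that are linear in $q-p$. No plan $q$ makes the derivative of the objective positive and those of all active constraints negative. Separation in finite dimension therefore gives Fritz John multipliers.

The plan $q_k=p_k-\varepsilon_k(p_k-p_{k-1})$, with $0<\varepsilon_1\ll\dots\ll\varepsilon_m\le1$, makes the derivative of every active constraint negative. Hence the multiplier of the objective is nonzero.

For CFOP, if $\lambda>\max_M\rho^+$ then $h<0$, and stationarity forces $p=p_0$. The capacity is then inactive, so $\lambda=0$, a contradiction. □

**Lemma 2** *Let $(p,\lambda)$ be stationary. There is a measure $\gamma\ge0$ on $Y\times Y$, with marginal densities at most $h^+$ and $h^-$, concentrated on the pairs $((k,x),(l,y))$ with*
$$k\le l,\qquad p_k(x)-p_l(y)=|x-y|,\tag{2}$$
*and with the following property. If $w$ is bounded and Borel, $w\ge0$ where $p=p_0$, and $w\le0$ where $p=\hat p$, then*
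$$\int_Y hw\le\int\big(w(k,x)-w(l,y)\big)\,d\gamma.\tag{3}$$

*Proof* Add to $Y$ an isolated point $*$ at which all plans, and $w$, vanish. Let $c(i,i')$ be the maximum of $q(i)-q(i')$ over all plans. This cost is continuous, vanishes on the diagonal and satisfies the triangle inequality. The functions $q$ with $q(*)=0$ and $q(i)-q(i')\le c(i,i')$ are exactly the plans.

Transport $h^+dx+(\int h^-)\delta_*$ to $h^-dx+(\int h^+)\delta_*$. By Kantorovich duality [15, Theorem 5.10], the least cost is the maximum of $\int hq$ over plans. The triangle inequality is what reduces the two dual potentials to one. The maximum is attained at $p$, so an optimal coupling is concentrated where $p(i)-p(i')=c(i,i')$.

Testing with the profiles $p_0$, $\hat p$ and $\min\{\hat p,\,p_0(y)+|\cdot-y|\}$ gives
$$c((k,x),(l,y))=\begin{cases}\min\{|x-y|,\ \hat p(x)-p_0(y)\},&k\le l,\\ \hat p(x)-p_0(y),&k>l.\end{cases}$$
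Let $\gamma$ be the restriction of the coupling to (2). For almost every remaining pair, $i=*$ or $p(i)=\hat p$, and $i'=*$ or $p(i')=p_0$. Hence $w(i)\le0\le w(i')$, which proves (3). □

If $x\ne y$ in (2), then $[y,x]$ is a common fall line of $p_k$ and $p_l$. The marginals are absolutely continuous, so for $\gamma$-almost every such pair
$$\nabla p_k(x)=\nabla p_l(y)=\frac{x-y}{|x-y|}.\tag{4}$$
The first equality also holds for almost every pair with $x=y$, because $\nabla p_k=\nabla p_l$ almost everywhere on $\{p_k=p_l\}$.

### 2.4 Two estimates at a stationary plan

Fix a stationary pair. Its *marginal grades* are the finitely many averages
$$\frac{a_i\lambda_i+\dots+a_l\lambda_l}{a_i+\dots+a_l},\qquad 1\le i\le l\le m.$$
A point $(k,x)\in Y$ is *marginal* if $\rho(x,p_k(x))$ is one of them. For CFOP these are the points where $g=\lambda e$, the equation found in [2].

A plan $q$ is *pinned on* $X\subset\overline\Omega$ if $q_k=p_k$ on $X$ for every $k$. If $X$ contains an $\eta$-net of $\overline\Omega$, then $\|u\|_\infty\le2\eta$. We may therefore make $\|u\|_\infty$ as small as needed by enlarging $X$.

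The first estimate, Lemma 4, says that pinned plans are very stiff away from marginal points. It rests on a property of Lipschitz extensions. Let $B_s$ be the disc of radius $s$ about a fixed point, and fix $r>0$. For $1$-Lipschitz functions $v\ge v'$, define on $B_{4r}$
$$\Gamma[v](x)=\max_{y\in\partial B_{4r}}\{v(y)-|x-y|\},\qquad R[v,v']=\max\{v',\Gamma[v]\}.$$
Extended by $v$ outside the disc, $R[v,v']$ is $1$-Lipschitz and lies between $v'$ and $v$.

For a closed square $S$ of the grid of mesh $\delta$, put
$$[u]_S=\delta\int_{\text{rows }I}\max_I u^2+\delta\int_{\text{columns }I}\max_I u^2\ \ge\ \int_Su^2 .$$
Rows and columns are the segments crossing $S$ parallel to the axes, integrated with respect to their position.

**Lemma 3** *Let $p'\le p$ and $q'\le q$ be $1$-Lipschitz functions on $\mathbb R^2$, with $p=R[p,p']$ on $B_{4r}$. Set $u=q-p$, $u'=q'-p'$, $\bar q=(p+q)/2$, $\bar q'=(p'+q')/2$ and $f=\bar q-R[\bar q,\bar q']\ge0$.*

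*For each $\delta\le r/5$ there are a set $X$ of $O(r^2/\delta^2)$ ends of fall lines of $p$ and a number $\eta>0$, both independent of $q$ and $q'$, with the following property. If $u=0$ on $X$ and $|u|,|u'|\le\eta$, then*
$$\sum_{S\cap B_r\ne\emptyset}[u]_S\le C\sum_{S\cap B_{2r}\ne\emptyset}[u']_S+C\delta\int_{B_{4r}}f,\tag{5}$$
*where $C$ is an absolute constant.*

*Proof* We argue first on segments and then on squares.

1. We claim that every closed segment $I\subset B_{3r}$ satisfies
$$\max_Iu^2\le256\Big(\min_Iu^2+\max_Iu'^2+\int_If\Big).\tag{6}$$
For $x\in B_{3r}$, $y\in\partial B_{4r}$ and $a\in\mathbb R^2$,
$$\tfrac12\big(|x-a-y|+|x+a-y|\big)\le\sqrt{|x-y|^2+|a|^2}\le|x-y|+\frac{|a|^2}{2r}.$$
Since $p$ and $q$ are $1$-Lipschitz, this gives $\Gamma[\bar q](x)\le\frac12(p(x-a)+q(x+a))+|a|^2/2r$. Also $\bar q-\bar q'\ge|u-u'|/2$. Hence
$$f\ge\min\Big\{\frac{|u-u'|}2,\ F_a-\frac{|a|^2}{2r}\Big\},\qquad F_a(x)=\frac{p(x)-p(x-a)+q(x)-q(x+a)}2,$$
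and $|F_a|\le|a|$.

Let $\max_I|u|=4b>0$. We may assume that $\max_I|u'|\le b$ and $\min_I|u|\le2b$, since otherwise (6) is clear. Then $I$ contains a segment $J$ on which $|u|\ge2b$ and at whose ends $|u|$ equals $2b$ and $4b$.

Take $a$ parallel to $J$ with $|a|=b/8$. On $J$ the minimum above is its second term. The integral of $F_a$ over $J$ telescopes to contributions from the two ends, and with the appropriate orientation of $a$ it is at least $b|a|-|a|^2$. As $J$ has length at most $6r$,
$$\int_Jf\ge b|a|-4|a|^2=\frac{b^2}{16}.$$
This proves (6).

2. Let $S$ meet $B_r$, and let $3S$ and $5S\subset B_{2r}$ be its concentric enlargements. For a row or column $I$ of $5S$ set $A(I)=\max_Iu'^2+\int_If$. Let $\delta H$ be the integral of $A$ over all these rows and columns. Then
$$\delta^2H\le\sum_{S'\subset5S}[u']_{S'}+2\delta\int_{5S}f .$$
We show that $\min_Iu^2$ is at most $CH$ on average over some band of rows or columns of width at least $\delta/2$.

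Suppose that $p$ has a fall line of length $\delta$ with an end in $3S$. Put both ends in $X$. Then $u$ vanishes on this segment, and the rows or the columns meeting it form the required band.

Otherwise $\Gamma[p]<p$ on $3S$, and so $p=p'$ there. We require
$$\eta\le\delta,\qquad\eta\le\min_S\,(p-\Gamma[p]).\tag{7}$$
Then $R[\bar q,\bar q']=\bar q'$ on $S$, so that $u=u'+2f$ with $f\le\delta$. Thus $\int_Su^2\le C\delta^2H$, and the columns through $S$ form the band.

3. Say the band consists of columns. By (6), one of them has $\max u^2\le CH$. Every row meets this column, so (6) gives $\max_Iu^2\le C(H+A(I))$ for every row $I$. In particular one row has $\max u^2\le CH$, and the same bound follows for every column. Hence $[u]_S\le C\delta^2H$. Summing over $S$ gives (5). □

Changing all signs gives the corresponding lemma for an obstacle $p'\ge p$.

**Lemma 4** *Let $K\subset Y$ be a compact set without marginal points, and let $\varepsilon>0$. There is a finite set $X$ such that every plan pinned on $X$ satisfies*
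$$\int_Ku^2\le\varepsilon D.$$
*For CFOP with $K=\{x\in\overline\Omega:|\rho(x,p(x))-\lambda|\ge b\}$, the size of $X$ is bounded in terms of $\varepsilon$, $b$, $\Omega$, $p_0$, $g$ and $e$ only.*

*Proof* By compactness it suffices to work near one nonmarginal point $(k,x_0)$, which we take as the center of the discs.

1. The periods whose profiles pass through $(x_0,p_k(x_0))$ are consecutive. Renumber them $1,\dots,n$. Let the indices $0$ and $n+1$ stand for $p_0$ and $\hat p$, with $u_0=u_{n+1}=0$. Since the point is not marginal, the sums
$$H_i=h(1,x_0)+\dots+h(i,x_0),\qquad 0\le i\le n,$$
are distinct.

Call an index $i$ *controlled* if there are $r$ and $C$ such that, for every small $\delta$, pinning on a suitable finite set gives $\sum_{S\cap B_r\ne\emptyset}[u_i]_S\le C\delta D$. The indices $0$ and $n+1$ are controlled. We show that whenever $i$ and $l\ge i+2$ are controlled, so is an index strictly between them. All indices are then controlled, and a small $\delta$ gives the lemma.

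2. Let $s$ minimize $H_s$ over $i\le s\le l-1$, and suppose first that $s>i$. For small $r$ there is $\beta>0$ such that
$$h(\nu,x)+\dots+h(s,x)\le-\beta\qquad(i<\nu\le s,\ x\in B_{4r}\cap\Omega).$$
In the plan $\bar q=(p+q)/2$, replace $\bar q_\nu$ by $\min\{\bar q_\nu,R[\bar q_s,\bar q_i]\}$ for $i<\nu\le s$. The result is a plan when $r$ is small. Indeed, depths change by at most $8r$, and the profiles of $p$ outside the group are separated from it at $x_0$.

The amounts removed satisfy $0=f_i\le f_{i+1}\le\dots\le f_s=f$, where $f=\bar q_s-R[\bar q_s,\bar q_i]$. Stationarity and summation by parts give
$$\frac D2\ge-\int_\Omega\sum_\nu h(\nu,\cdot)f_\nu=-\int_\Omega\sum_\nu(f_\nu-f_{\nu-1})\big(h(\nu,\cdot)+\dots+h(s,\cdot)\big)\ge\beta\int f .$$
The choice $q=p$ shows that $p_s=R[p_s,p_i]$. Lemma 3 now applies, and since $i$ is controlled, so is $s$.

If $s=i$, all the sums $h(i+1,x_0)+\dots+h(\nu,x_0)$ with $i<\nu<l$ are positive. We then deepen $\bar q_{i+1}$, with $\bar q_l$ as the obstacle. The same argument with signs reversed shows that $i+1$ is controlled.

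3. For CFOP, the function $\rho(x,p(x))$ has a Lipschitz constant independent of $p$. So $r$, $\beta$ and the number of discs can be chosen uniformly. It remains to bound the minimum in (7) from below.

If the obstacle is $p_0$, then $p=p_0$ on $3S$, and the minimum is at least $(1-\theta)\delta$.

If the obstacle is $\hat p$, each $x\in S\cap\Omega$ is joined to the complement of $\Omega$ by a fall line of $p$. This line is shorter than $\delta$, so $p\le p_0+2\delta$ on $S$. On the other hand, $p(y)+|x-y|\ge p_0(x)+(1-\theta)r$ for $y\in\partial B_{4r}$. The corresponding minimum is thus at least $(1-\theta)r-2\delta$, which is positive for small $\delta$. □

Near marginal points we compare the two surfaces along an oblique direction in which the grade decreases. Let $\tau:\mathbb R^3\to\mathbb R^2$ be smooth and compactly supported, with $\sup|\tau|<1$, and let $T=(\tau,1)$. Functions on $\mathbb R^3$ are evaluated at $(x,p_k(x))$ when they are integrated over $Y$. The function $j=1-\tau\cdot\nabla p_k$ lies between two positive constants.

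**Lemma 5** *There are a constant $C$ and a bounded nondecreasing function $\omega$, with $\omega(0+)=0$, such that the following holds whenever $\|u\|_\infty\le1/C$. For some function $t$ with $|u|/C\le|t|\le C|u|$,*
$$\Delta\ge-\frac12\int_Ya_k\,j\,e\,(T\cdot\nabla\rho)\,t^2-\int\omega(|x-y|)\,t(k,x)^2\,d\gamma-\omega(\|u\|_\infty)\,\|t\|^2.\tag{8}$$
*Both $C$ and $\omega$ can be chosen independently of $p$, and uniformly for bounded $\lambda$.*

*Proof* 1. Let $\varphi_s$ be the flow of $T$. Along a trajectory, $z-q_k(x)$ increases at a rate between $1-\sup|\tau|$ and $2$. There is thus a unique $t=t(k,x)$ for which $\varphi_t(x,p_k(x))$ lies on the graph of $q_k$. It has the sign of $u$ and is comparable to it.

The map $(x,s)\mapsto\varphi_s(x,p_k(x))$ is a locally bi-Lipschitz bijection of $\mathbb R^3$, with Jacobian $j\det\nabla\varphi_s$. It carries the signed region between $s=0$ and $s=t$ onto the signed region between the graphs of $p_k$ and $q_k$. With the continuous function $\sigma=\operatorname{div}(eT)/e$ we have, uniformly on $M$,
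$$(e\circ\varphi_s)\det\nabla\varphi_s=e\,(1+\sigma s+o(s)),\qquad\rho\circ\varphi_s=\rho+s\,T\cdot\nabla\rho+o(s).$$
Changing variables gives
$$-\Delta=\int_Yhw+\frac12\int_Ya_k\,j\,e\,(T\cdot\nabla\rho)\,t^2+o(\|t\|^2),\qquad w=j\Big(t+\frac{\sigma t^2}2\Big),$$
as $\|u\|_\infty\to0$. Since $w$ has the sign of $u$, inequality (3) applies to it. It remains to prove that, $\gamma$-almost everywhere,
$$w(k,x)-w(l,y)\le\omega(|x-y|)\,t(k,x)^2.\tag{9}$$

2. If $x=y$, the values of $j$ and $\sigma$ agree, and $t(k,x)\le t(l,x)$ because $q_k\le q_l$. So (9) holds.

Otherwise let $\ell=|x-y|$, $n=(x-y)/\ell$ and $t=t(k,x)$. Put $\xi=(x,p_k(x))$ and $\xi'=(y,p_l(y))$. By (4), the two values of $j$ are $j=1-n\cdot\tau(\xi)$ and $j'=1-n\cdot\tau(\xi')$. For a large constant $A$, define $t'$ by
$$j't'=jt-A\ell t^2.$$
As long as $A|t|\le1$, we have $t-t'=O(\ell|t|)$. Here and below the implied constants do not depend on $A$.

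The vector $\varphi_t(\xi)-\varphi_{t'}(\xi')$ has vertical part $\ell+t-t'$ and horizontal part $\ell n+v$, where
$$v=t\tau(\xi)-t'\tau(\xi')+O(\ell t^2)=O(\ell|t|).$$
Since $|\ell n+v|\le\ell+n\cdot v+|v|^2/2\ell$, we get
$$\ell+t-t'-|\ell n+v|\ge jt-j't'-O(\ell t^2)=(A-O(1))\,\ell t^2\ge0$$
for $A$ large.

The point $\varphi_t(\xi)$ lies on the graph of the $1$-Lipschitz function $q_k$. Hence $\varphi_{t'}(\xi')$ is no deeper than that graph, nor than the graph of $q_l$. This means that $t(l,y)\ge t'$. As $w$ is increasing in $t$ for small $t$,
$$w(l,y)\ge j'\Big(t'+\frac{\sigma(\xi')t'^2}2\Big)\ge w(k,x)-C\big(\ell+|\sigma(\xi)-\sigma(\xi')|\big)t^2 .$$
This proves (9). □

A point is not a roof point exactly when some vector $(\tau,1)$ with $|\tau|<1$ has negative product with $\nabla\rho$ there. By a partition of unity, on any compact subset of $M$ without roof points we can choose the field so that $T\cdot\nabla\rho<0$.

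## 3 Global optimality conditions

### 3.1 The final pit in a steep deposit

**Theorem 1** *Under the standing assumptions, suppose that the deposit is steep. There are $N\in\mathbb N$ and $\alpha>0$, depending only on $\Omega$, $p_0$, $g$ and $e$, with the following property.*

*For every capacity $c>0$ and every solution $p$ of CFOP, there are $\lambda\ge0$ with $\lambda(E(p)-c)=0$ and a set $X\subset\overline\Omega$ of at most $N$ points such that*
$$G(q)-\lambda E(q)\le G(p)-\lambda E(p)-\alpha\int_\Omega(q-p)^2\,dx$$
*for every profile $q$ with $q=p$ on $X$.*

*Proof* Take $\lambda$ from Lemma 1. By steepness and compactness, there are $b_0>0$ and a field $T$, depending only on the data, with $T\cdot\nabla\rho\le-b_0$ on $M\cap\{\rho\ge-b_0\}$.

For $0<b\le b_0$ let $K=\{x\in\overline\Omega:|\rho(x,p(x))-\lambda|\ge b\}$. The first marginal of $\gamma$ is at most $h^+$, so the second integral in (8) is at most $C\int h^+t^2$. Outside $K$ we have $T\cdot\nabla\rho\le-b_0$ and $h^+\le Cb$. Choose $b$ small, and pin $q$ on a sufficiently fine net. Then (8) gives
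$$\Delta\ge\alpha_1\|u\|^2-C_1\int_Ku^2,$$
where $b$, the net, $\alpha_1>0$ and $C_1$ depend only on the data.

Now add the points of Lemma 4. By (1),
$$\int_Ku^2\le\varepsilon D\le\varepsilon\big(\Delta+C\|u\|^2\big).$$
Therefore $(1+C_1\varepsilon)\Delta\ge(\alpha_1-CC_1\varepsilon)\|u\|^2$. It suffices to fix $\varepsilon=\alpha_1/(2CC_1)$. The bound on the size of $X$ is the last assertion of Lemma 4. □

A profile has depths $z_i$ at the points $x_i$ exactly when it lies between the surfaces
$$\max_i\{z_i-|x-x_i|\}\qquad\text{and}\qquad\min_i\{z_i+|x-x_i|\}.$$
Maximizing $G-\lambda E$ between these surfaces is an ordinary FOP problem, with no capacity. Let $\mathcal U$ be the set of profiles that are the unique solution of such a problem, with $\lambda\ge0$ and at most $N$ points. This family is described by $3N+1$ real parameters.

**Corollary 1** *In a steep deposit, a profile $p$ with $E(p)\le c$ solves CFOP if and only if $G(p)\ge G(q)$ for all $q\in\mathcal U$ with $E(q)\le c$. In that case, with $\lambda$ and $X$ as in Theorem 1,*
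$$G(p)=\lambda c+\max\{G(q)-\lambda E(q):\ q=p\text{ on }X\}.$$

*Proof* A solution exists, and by Theorem 1 every solution belongs to $\mathcal U$. The formula follows from $\lambda E(p)=\lambda c$. □

*Remark 2* Steep deposits can have gaps, so the points are needed. Let $\Omega$ be the disc of radius $3$, $p_0=0$, $e=1$ and
$$g(x,z)=\exp(-z)\,\chi\big(|x|/W(z)\big)-b,\qquad b>0 .$$
Here $\chi$ is smooth and nonincreasing, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. The width $W$ is smooth, with $0\le W'\le1$, $W=\eta>0$ for $z\le1$ and $W\ge\frac14$ for $z\ge\frac32$. Differentiation gives $\partial_zg<|\nabla_xg|$ wherever $\chi>0$, so the deposit is steep.

For small $b$, the cone $q=(2-|x|)^+$ has volume $8\pi/3$ and gain at least some $G_0>0$ independent of $\eta$. A pit of volume at most $c=\pi/3$ has depth at most $1$, and hence gain at most $\pi\eta^2$. Averaging the values of the cone and of the empty pit, with weights $\frac18$ and $\frac78$, shows that $\lambda c+\max(G-\lambda E)\ge G_0/8$ for every $\lambda$. For small $\eta$ the Lagrangian bound is therefore far above the optimal value.

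### 3.2 The dynamic problem and general deposits

We now allow any number of periods and drop steepness. Consider the following conditions on a stationary pair.

- **(N)** No fall line of any $p_k$ consists entirely of marginal points.
- **(R)** If $(k,x)$ is marginal and $(x,p_k(x))$ is a roof point, then $p_k$ is $C^1$ with $|\nabla p_k|=1$ near $x$.

Condition (R) lets the pit cut through the top of a buried ore body, provided that it does so along a smooth wall. It imposes nothing on the rest of the pit. Different periods may share faces in an arbitrary way.

**Theorem 2** *Under the standing assumptions, let $(p,\lambda)$ be a stationary pair, for instance a solution of* (P) *with the multipliers of Lemma 1. If* (N) *and* (R) *hold, there are a finite set $X\subset\overline\Omega$ and $\alpha>0$ such that*
$$L(q)\le L(p)-\alpha\|q-p\|^2\tag{10}$$
*for every plan $q$ pinned on $X$.*

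*Proof* Below, $K$ denotes a compact set without marginal points. It is independent of $q$ and is enlarged finitely many times.

1. We first record a standard property of transport rays; compare Evans and Gangbo [6]. Suppose that $[x-\ell n,x]$ and $[x'-\ell n',x']$ are fall lines of $p_k$, with $n$ and $n'$ unit vectors. Then
$$p_k(x')\le p_k(x)-\ell+|x'-x+\ell n|\le p_k(x)+n\cdot(x'-x)+\frac{|x'-x|^2}{2\ell}.$$
Adding the symmetric inequality gives $(n-n')\cdot(x-x')\le|x-x'|^2/\ell$. Hence
$$|(x-sn)-(x'-sn')|\ge\tfrac12|x-x'|,\qquad0\le s\le\ell/2.\tag{11}$$
So moving points a distance $s$ up such lines sends Lebesgue measure to a measure of density at most $4$. The same holds for moving down. Moreover, $u_k$ is nonincreasing down any fall line of $p_k$.

2. Let $(k,x_0)$ be a marginal roof point. Near $x_0$, an integral curve of $\nabla p_k$ has unit speed, and $p_k$ grows along it at unit rate. It is therefore a fall line. So fall lines extend a fixed length $\ell$ on both sides of every point near $x_0$.

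By (N), there are $s_+,s_-\in(0,\ell/2]$ such that the points $x_0\pm s_\pm\nabla p_k(x_0)$ are not marginal. By continuity this persists on a closed neighborhood $U$ of $x_0$. Monotonicity along fall lines gives
$$|u_k(x)|\le\max_\pm\big|u_k(x\pm s_\pm\nabla p_k(x))\big|,\qquad x\in U.$$
By (11), $\int_Uu_k^2\le C\int_Ku^2$. The marginal roof points form a compact set, so the interiors of finitely many such neighborhoods cover it.

3. The remaining marginal points form a compact set whose image in $M$ has no roof point. Choose $T$ with $T\cdot\nabla\rho<0$ on this image. Then $T\cdot\nabla\rho$ stays below a negative constant on an open neighborhood of that set in $Y$. Add to $K$ all points not yet covered. For small $\|u\|_\infty$, Lemma 5 yields
$$\Delta\ge2\alpha_1\|u\|^2-C\int_Ku^2-C\int\omega(|x-y|)\,u(k,x)^2\,d\gamma$$
with $\alpha_1>0$. The marginals of $\gamma$ have bounded densities. We can thus fix $\ell_0>0$ so small that the pairs with $|x-y|<\ell_0$ contribute at most $\alpha_1\|u\|^2$ to the last term.

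4. Consider a pair in (2) with $|x-y|\ge\ell_0$, and let $n=(x-y)/|x-y|$. For $0\le s\le\ell_0/2$,
$$u(k,x)\le u(k,x-sn)\le u(l,y).$$
The inequality $u(k,x)\le u(l,y)$ holds for all pairs in (2), and (3) with $w=u$ gives $\int(u(l,y)-u(k,x))\,d\gamma\le D$.

The fall lines of $p$ of length $\ell_0/2$ form a compact family. By (N), there is therefore $b>0$ such that each of them contains a segment of length $b$ on which $\rho$ is at distance at least $b$ from every marginal grade. Add all points with this last property to $K$. Averaging over $s$ gives
$$u(k,x)^2\le\frac2b\int_0^{\ell_0/2}(\mathbf 1_Ku^2)(k,x-sn)\,ds+4\|u\|_\infty\big(u(l,y)-u(k,x)\big).$$
We integrate this with respect to $\gamma$, using (4) and (11):
$$\int_{|x-y|\ge\ell_0}u(k,x)^2\,d\gamma\le C\int_Ku^2+4\|u\|_\infty D .$$

5. Altogether,
$$\Delta\ge\alpha_1\|u\|^2-C\int_Ku^2-C\|u\|_\infty D.$$
By Lemma 4, for any $\varepsilon>0$ a finite set $X$ makes the last two terms together at most $\varepsilon D$ in size. Estimate (1) then gives (10) when $\varepsilon$ is small. □

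**Corollary 2** *Suppose that $M$ has no roof point and that $\rho$ is constant on no segment of slope one in $M$. Then, for any number of periods, discount factors and capacities, every solution of* (P) *satisfies* (10) *for some $\lambda$, some finite $X$ and some $\alpha>0$.*

*Proof* Condition (R) is void. There are finitely many marginal grades, so $\rho$ would be constant along a fall line consisting of marginal points. Hence (N) holds. □

*Remark 3* Some hypothesis is necessary, even for CFOP with $C^\infty$ data. Let $\Omega$ be the disc of radius $2$, $p_0=0$, $e=1$, $f=(1-|x|^2)/4$ and $p=f^+$. Start from $g_0=\psi(f(x)-z)$, where $\psi$ is smooth, odd and strictly increasing, with all derivatives zero at $0$. Giving up a volume $v>0$ of this pit loses at least some $\phi(v)>0$, where $\phi$ is nondecreasing.

Choose disjoint discs $U_i$, $i\ge1$, inside the unit disc, with centers $x_i\to0$ and radii $12r_i$. Add to $g_0$ a scaled nonnegative bump of height $A_i$, supported in the ball of radius $r_i$ about $(x_i,f(x_i)+4r_i)$. Reaching this ball takes an extra volume of at least some $v_i>0$, and requires digging only over $U_i$.

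The best gain from deepening over $U_i$ is continuous in $A_i$. It is zero for $A_i=0$ and positive for $A_i=C\psi(Cr_i)$. Choose $A_i$ between these values so that this gain lies in $(0,2^{-i}\phi(v_i)]$. The resulting $g$ is $C^\infty$.

A profile of volume at most $E(p)$ that gives up a volume $v$ can reach only balls with $v_i\le v$. It therefore gains at most $\phi(v)$, and $p$ is optimal for $c=E(p)$. Yet any finite set $X$ misses some $U_i$, so $p$ is not a pinned maximizer for $\lambda=0$. For $\lambda\ne0$, a small variation of the floor away from $X$ already improves the Lagrangian.

### 3.3 Computation

We count arithmetic operations and evaluations of $g$, $e$, $p_0$ and $\hat p$ as unit steps. A *maximum closure problem* asks for a set of nodes of largest weight that no arc leaves. It is solved by one maximum flow computation [14].

**Theorem 3** *Suppose that* (P) *has a solution $p$ covered by Theorem 1 or Theorem 2. Let $N$ be an integer bounding the size of $X$ and all $|\lambda_k|$. Given $N$, a feasible plan within $\varepsilon$ of the optimal value can be computed in time polynomial in $1/\varepsilon$. The computation solves $O(\varepsilon^{-12mN-2m})$ maximum closure problems with $O(\varepsilon^{-6})$ nodes each. For CFOP in a steep deposit, one $N$ serves for all capacities.*

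*Proof* 1. The *blocks* are the points $(x,z)\in\eta\mathbb Z^3$ with $p_0(x)<z\le\hat p(x)$. Take one node for each block and period. Join $(k,x,z)$ to $(l,y,z')$ when $k\le l$ and $z-z'\ge|x-y|$.

Every plan $q$ defines the closed set $\{z\le q_k(x)\}$. Every closed set arises in this way: let $q_k$ be the maximum of $p_0$ and the cones $z-|\cdot-x|$ over its nodes of period $k$. Each pit lies between two Lipschitz graphs, so the Riemann sums over its blocks approximate $G$ and $E$ within $O(\eta)$, uniformly over profiles.

Enumerate all $\lambda\in(\eta\mathbb Z\cap[-N,N])^m$, and all ways of forcing at most $mN$ nodes into the set and at most $mN$ nodes out of it. There are $O(\eta^{-6mN-m})$ choices. For each consistent choice, maximize the Riemann sum of $L$ over closed sets, and let $q$ be the resulting plan.

2. One choice has $\lambda$ within $\eta$ of the true multiplier and, in a grid column nearest to each point of $X$, forces the blocks immediately above and below each $p_k$ as in $p$. The closed set of $p$ is allowed by this choice. Its output therefore satisfies $L(q)\ge L(p)-O(\eta)$, and $|q_k-p_k|\le3\eta$ on $X$.

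Truncate each $q_k$ between the two cone surfaces determined by the values of $p_k$ on $X$. This changes $q$ by at most $3\eta$ and gives a pinned plan. By (10), $\|q-p\|=O(\sqrt\eta)$. Thus $G(q_k)$ and $E(q_k)$ are within $O(\sqrt\eta)$ of $G(p_k)$ and $E(p_k)$.

3. To make an output feasible, set $q'_0=p_0$. Let $q'_k$ be the last profile on the segment from $q'_{k-1}$ to $q_k$ that respects the $k$-th capacity. For the output of step 2, induction gives $q'_k\le q_k$ and $E(q_k)-E(q'_k)=O(\sqrt\eta)$. Since $|g|\le Ce$ on $M$, the value changes by $O(\sqrt\eta)$.

This step, and the comparison of the outputs, can be done with Riemann sums after lowering the capacities by their error $O(\eta)$. We return the best feasible plan and take $\eta$ to be a small multiple of $\varepsilon^2$. □

## 4 Future work and final remarks

Under the hypotheses of Theorem 1 or Theorem 2, prices together with finitely many depths determine an optimal capacitated pit or schedule as the solution of an uncapacitated problem. In block terms, the number of blocks that must be fixed to cross a gap stays bounded as the blocks shrink. The number $N$ comes from covering arguments and may be large, so Theorem 3 is a complexity bound and not yet a practical method.

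For buried ore bodies our result is conditional, because (R) is an assumption on the pit. Remark 3 shows that degenerate marginal grades can defeat every finite set of points. We do not know whether (R) can be dropped for optimal plans when the marginal grades are regular values of $\rho$. Our proofs use only stationarity, and we expect that this question requires optimality itself.

We have also not treated slope bounds that vary horizontally, discontinuous gains or continuous time.

## References

1. Alvarez, F., Amaya, J., Griewank, A., Strogies, N.: A continuous framework for open pit mine planning. Math. Methods Oper. Res. **73**, 29–54 (2011)
2. Amaya, J., Hermosilla, C., Molina, E.: Optimality conditions for the continuous model of the final open pit problem. Optim. Lett. **15**, 991–1007 (2021)
3. Chicoisne, R., Espinoza, D., Goycoolea, M., Moreno, E., Rubio, E.: A new algorithm for the open-pit mine production scheduling problem. Oper. Res. **60**, 517–528 (2012)
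4. Delalande, A., Mérigot, Q.: Quantitative stability of optimal transport maps under variations of the target measure. Duke Math. J. **172**, 3321–3357 (2023)
5. Ekeland, I., Queyranne, M.: Optimal pits and optimal transportation. ESAIM Math. Model. Numer. Anal. **49**, 1659–1670 (2015)
6. Evans, L.C., Gangbo, W.: Differential equations methods for the Monge–Kantorovich mass transfer problem. Mem. Am. Math. Soc. **137**(653) (1999)
7. Foias, C., Temam, R.: Determination of the solutions of the Navier–Stokes equations by a set of nodal values. Math. Comput. **43**, 117–133 (1984)
8. Griewank, A., Strogies, N.: Duality results for stationary problems of open pit mine planning in a continuous function framework. Comput. Appl. Math. **30**, 197–215 (2011)
9. Kolliopoulos, S.G., Steiner, G.: Partially ordered knapsack and applications to scheduling. Discrete Appl. Math. **155**, 889–897 (2007)
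10. Lerchs, H., Grossmann, I.F.: Optimum design of open pit mines. Trans. CIM **58**, 47–54 (1965)
11. Meagher, C., Dimitrakopoulos, R., Avis, D.: Optimized open pit mine design, pushbacks and the gap problem: a review. J. Min. Sci. **50**, 508–526 (2014)
12. Milnor, J.: Morse Theory. Princeton University Press, Princeton (1963)
13. Molina, E., Martinon, P., Ramírez, H.: Optimal control approaches for open pit planning. Optim. Eng. **24**, 2887–2909 (2023)
14. Picard, J.-C.: Maximal closure of a graph and applications to combinatorial problems. Manag. Sci. **22**, 1268–1272 (1976)
15. Villani, C.: Optimal Transport: Old and New. Springer, Berlin (2009)
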